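# How many model fits does it take to avoid sample splitting in variable selection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tower PCM (tPCM) gives a conditional independence $p$-value for each of $p$ predictors from one regression fit, but it splits the sample. Its authors asked whether a method with so few fits can avoid splitting. We study this question when a fit exactly minimizes any chosen criterion over a finite model class known only to the learner.

On an explicit random family of additive models, with weak effects and level $\alpha\to0$, we find the sharp trade-off between fits and sample size. Let $n$ be the sample size needed by an oracle that knows the alternative, and let $p$ be at most a small power of $1/\alpha$. Among procedures valid for every learner, $p/t$ fits make $(2-1/t)n$ observations necessary and sufficient for full power. Thus $o(p)$ fits do no better than tPCM with an even split, whereas $p$ fits halve the sample size. At the Bonferroni level, the factor of two persists for up to a small power of $p$ fits. A second, sparse family gives the same conclusion for false discovery rate control.

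Conversely, suppose the predictor distribution is known. For any prior on a finite class of positive, bounded conditional densities, two fits per variable give valid $p$-values with no sample splitting. Their average power at level $\alpha$ is at least that of any level-$\varepsilon\alpha$ test, minus $\varepsilon$.

## 1 Introduction

### 1.1 The variable selection problem

We observe $N$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$, and test
$$H_j:\ Y\perp\!\!\!\perp X_j\mid X_{-j},\qquad j=1,\dots,p.$$
Chakraborty, Zhang and Katsevich (2024) ask four things of a method for this problem:

1. It should remain valid when nuisances are estimated.
2. It should detect alternatives in many directions.
3. It should use $O(1)$ machine learning fits and $O(p)$ resamples.
4. It should report a $p$-value for every variable.

Their tPCM meets all four by training on one part of the sample and testing on the other. They close by asking whether the four can be met without splitting.

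### 1.2 Desirable properties of an answer

A split can be disguised, for example by averaging over folds, without recovering the power it costs. We therefore ask whether that *cost*, measured in sample size, can be avoided.

A negative answer should cover every use of a learner, including cross-fitting, sequential refitting, masking and training on synthetic data. We let a procedure submit any criteria it likes, adaptively, and charge it only for the number of criteria minimized. Resamples, predictions and all other computations are free. A positive answer should hold for general model classes and remain valid whatever the learner does.

### 1.3 An overview of existing approaches

**Methods with few fits.** The holdout randomization test (Tansey et al., 2022) and tPCM share one regression among all variables and evaluate it on held-out data. Knockoffs (Candès et al., 2018) use the whole sample, but control the false discovery rate (FDR) without producing fine-grained $p$-values.

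**Methods with many fits.** The conditional randomization test (CRT; Candès et al., 2018) refits for every variable and every resample. With a likelihood statistic, it is most powerful among conditionally valid tests (Katsevich and Ramdas, 2022). The leave-one-covariate-out and distilled CRTs (Katsevich and Ramdas, 2020; Liu et al., 2022) reduce the work to one expensive fit per variable by restricting the statistic. The generalized and projected covariance measures (Shah and Peters, 2020; Lundborg et al., 2024) also refit for each variable.

These costs belong to particular algorithms. We know of no earlier bound relating fits to power over all variable selection procedures.

### 1.4 Our contributions

*In the worst case, a bounded number of fits cannot avoid the cost of splitting.* Theorem 1 gives matching upper and lower bounds on a family of additive models with independent predictors (Table 1). In this family, about $n$ observations already let one least squares fit return the true regression function. The remaining observations, or fits, are needed only to certify significance.

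| Number of fits | Sample size for full power | Attained by |
|---|---|---|
| $1$ | $2n$ | tPCM with an even split |
| $o(p)$ | $2n$ | tPCM with an even split |
| $p/t$, for a fixed integer $t$ | $(2-1/t)n$ | Algorithm 1 |
| $p$ or more | $n$ | Algorithm 1, with no split |

*Table 1. Sharp thresholds in the family of Theorem 1. Here $n$ is the oracle sample size, effects are weak, and $p\to\infty$ with $\log p=o(\log(1/\alpha))$.*

*Giving up $p$-values does not remove the obstruction.* Theorem 2 treats a family with about $s$ relevant variables, where $s$ is at most a small power of $p$. With $o(s)$ fits and a sample size bounded away from $2n$ from below, no selection rule has power appreciably above its FDR.

*Two fits per variable suffice in general.* For any known predictor law and any prior on a finite class of positive, bounded densities, Theorem 3 nearly matches the average power of every valid test. It uses the same sample size and gives up only a constant factor in the level.

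### 1.5 Paper outline

Section 2 defines fits and gives a grouped form of tPCM. Section 3 states the lower bounds, and Section 4 presents the test with two fits per variable. Section 5 discusses limitations. Further related work and all proofs are in the Appendix.

## 2 Background: Learners and the tower PCM statistic

### 2.1 Learners and procedures

Let $W$ be a finite set of candidate models. A *criterion* is a function $Q:W\to\mathbb R$. It orders $W$ by increasing value, with ties broken by a fixed rule. A *learner* is any measurable map $A$ from criteria to $W$, and a *fit* is one evaluation of $A$.

Power is measured with the learners
$$A_C(Q)=\arg\min_{w\in C}Q(w),\qquad A_\Pi(Q)=\arg\min_{w\in W}\{Q(w)-\log\Pi(w)\},$$
where $C\subseteq W$ is a model class and $\Pi$ is a prior. The first is the special case of the second in which $\Pi$ is uniform on $C$.

**Definition 1.** A *$K$-fit procedure* knows $W$, the law of $X$ and the data, and may randomize. It submits at most $K$ criteria, each of which may depend on earlier answers, and then rejects some hypotheses. It has no other access to $C$ or $\Pi$. It has *level* $\alpha$ if, for every learner and every law of $Y\mid X$, each true $H_j$ is rejected with probability at most $\alpha$.

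### 2.2 An additive model

In the rest of this section and in Section 3, the $X_j$ are independent and uniform on $[0,1]$. Let $\varphi_a(x)=\operatorname{sign}\sin(2^a\pi x)$ for $a\in[M]=\{1,\dots,M\}$, and let $\varphi_0=0$. The variables $\varphi_a(X_j)$, $a\in[M]$, are independent random signs.

Models are indexed by *words* $w=(w_1,\dots,w_p)$. Under the true word $\theta$,
$$Y=\delta\sum_{j=1}^p\varphi_{\theta_j}(X_j)+e,\qquad e\sim N(0,1)\text{ independent of }X. \tag{1}$$
Each variable thus has $M$ possible directions of departure from its null. Put
$$L=\log M,\qquad n=2L/\delta^2 .$$

At level $\alpha=1/M$, the Neyman–Pearson lemma bounds the power for $H_j$ by $\Phi(\delta\sqrt N-z_{1-\alpha})$, even when $\theta$ is known. If $N\le(1-\varepsilon)n$, this tends to zero as $M\to\infty$, whatever the number of fits. We call $n$ the *oracle sample size*.

### 2.3 Grouped tower PCM

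The following algorithm hides only some predictors in the holdout rows. Hidden components are replaced by their conditional mean, which is zero.

> **Algorithm 1: Grouped tPCM**
>
> **Input:** holdout rows $H\subseteq[N]$ and disjoint groups $U_1,\dots,U_K\subseteq[p]$.
>
> For each group $U$:
>
> 1. Set $V_j=[N]\setminus H$ for $j\in U$, and $V_j=[N]$ otherwise. These are the rows in which column $j$ is visible.
> 2. Obtain $\hat w=A(Q)$, where
> $$Q(w)=\frac12\sum_{i=1}^N\Big(Y_i-\delta\sum_{j:\,i\in V_j}\varphi_{w_j}(X_{ij})\Big)^2. \tag{2}$$
> 3. For $j\in U$ and $i\in H$, form
> $$R_{ij}=\Big(Y_i-\delta\sum_{k\ne j}\varphi_{\hat w_k}(X_{ik})\Big)\varphi_{\hat w_j}(X_{ij}).$$
> 4. Set $T_j=\sum_{i\in H}R_{ij}\big/(\sum_{i\in H}R_{ij}^2)^{1/2}$, with $0/0=0$, and $P_j=\exp\{-\max(T_j,0)^2/2\}$.
>
> Set $P_j=1$ for variables in no group.

With the single group $[p]$, the statistic $T_j$ is an increasing function of the tPCM statistic. With singleton groups and $H=[N]$, the algorithm is a leave-one-covariate-out test that trains and tests on every row.

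Each $P_j$ is valid for every learner. Indeed, under $H_j$, condition on all data except $(X_{ij})_{i\in H}$. This fixes $\hat w$ and the magnitudes $|R_{ij}|$, while the nonzero $R_{ij}$ have independent uniform signs. Hoeffding's inequality then gives $\mathbb P(P_j\le u)\le u$.

We say that the algorithm uses the *split* $(\nu_1,\nu_2)$ if $|H|=\lceil\nu_1n\rceil$ and $N-|H|=\lceil\nu_2n\rceil$.

## 3 The cost of using few fits

Fix $\varepsilon\in(0,1)$ and set $c=\varepsilon^2/50$. A *limiting* lower or upper bound refers to the limit inferior or superior as $\delta\to0$, with the other parameters fixed. The terms $o(1)$ then tend to zero as $M\to\infty$.

### 3.1 The sharp trade-off for $p$-values

Let $W=[M]^p$ and $\alpha=1/M$, and let $h$ be a positive integer. Draw a problem as follows:

- The true word $\theta$ is uniform on $W$.
- Independently, $C_0$ contains each word independently with probability $\kappa=(ML)^{-h}$.
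- The learner is $A_C$, where $C=C_0\cup\{\theta\}$.

*Power* is the expected fraction of the $p$ hypotheses that are rejected. Given $C$, the word $\theta$ is uniform on $C$. Power is therefore the average power over a correctly specified class, averaged over the draw of that class.

**Theorem 1.** *Let $p,h,t,K$ be positive integers with $t\ge h$ and $p\le hM^c$. The following hold, with $o(1)$ uniform in these integers.*

*(a) If $\delta\le1/2$ and*
$$N\le\Big(2-\frac h{t+1}-\varepsilon\Big)n,$$
*then every $K$-fit procedure of level $2\alpha$ has power at most $Kt/p+o(1)$.*

*(b) Run Algorithm 1 at level $\alpha$, with at most $K$ groups of size at most $t$ that cover $\min(p,Kt)$ variables. If*
$$\nu_1\ge1+\frac\varepsilon2,\qquad \nu_2\ge1-\frac ht+\frac\varepsilon2,\qquad \nu_1+\nu_2\le3,$$
*then its limiting power is at least $\min(1,Kt/p)-o(1)$. When $t=h$, this also holds with $\nu_2=0$.*

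*(c) If $N/n\to\nu\in[1+\varepsilon/2,3]$, a single least squares fit on all the data returns $\theta$ with limiting probability at least $1-o(1)$.*

When $N/n$ lies between $2-h/t+\varepsilon$ and $2-h/(t+1)-\varepsilon$, the optimal limiting power is therefore $\min(1,Kt/p)+o(1)$. Each fit is worth $t$ discoveries.

Taking $t+1=\lceil h/\varepsilon\rceil$ in (a), and $t=p$ or $t=h$ in (b), gives the following.

**Corollary 1.** *Let $\delta\le1/2$ and $N\le(2-2\varepsilon)n$, and consider any $K$-fit procedure of level $2\alpha$.*

*(i) If $p\le\alpha^{-c}$ and $h=1$, its power is at most $K/(\varepsilon p)+o(1)$.*

*(ii) If $\alpha=q/p$ for a fixed $q\in(0,1)$ and $h=\lceil p^{1-c}\rceil$, its power is at most $2K/(\varepsilon p^c)+o(1)$.*

*In both cases, Algorithm 1 has limiting power $1-o(1)$ with one fit and $N\sim(2+\varepsilon)n$. It also does so with $\lceil p/h\rceil$ fits, no split, and $N\sim(1+\varepsilon)n$.*

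**Remark 1.** Asymptotic validity does not escape the bound. With the other parameters fixed, the proof uses only finitely many learners and null sequences as $\delta\to0$. A procedure of asymptotic level $\alpha$ along these sequences eventually has error at most $2\alpha$ on all of them. Moreover, the law of $X$ is known, and when $N\asymp n$ every fitted regression has error $O(N^{-1/2})$. Inaccurate nuisance estimates play no role.

### 3.2 Selection without $p$-values

Now take $M=p$ and $W=\{0,1,\dots,M\}^p$. Let $s\to\infty$ with $s\le p^c$. The coordinates of $\theta$ are independent. Each is zero with probability $1-s/p$ and is otherwise uniform on $[M]$.

Write $S=\{j:\theta_j\ne0\}$. Draw $C_0\subseteq W$ as before, with $\kappa=1/(ML)$, and use the learner $A_C$ with
$$C=C_0\cup\{w:w_S=\theta_S\}.$$
For a selected set $\hat S$, define
$$\mathrm{Power}=\frac{\mathbb E|\hat S\cap S|}{s},\qquad \mathrm{FDR}=\mathbb E\frac{|\hat S\setminus S|}{\max(1,|\hat S|)}.$$

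**Theorem 2.** *In this family, the following hold.*

*(a) If $N/n\to\nu\in(0,2-\varepsilon]$, then*
$$\limsup_{\delta\to0}\ \sup\,(\mathrm{Power}-\mathrm{FDR})\le\frac{12(K+1)}{\varepsilon s}+o(1),$$
*where the supremum is over all $K$-fit procedures, with no validity requirement.*

*(b) For fixed $q\in(0,1)$, Algorithm 1 with threshold $q/p$ has family-wise error rate at most $q$. Its limiting power is at least $1-o(1)$ with the single group $[p]$ and the split $(1+\varepsilon/2,1+\varepsilon/2)$. The same holds with $p$ singleton groups and the split $(1+\varepsilon/2,0)$.*

Part (a) includes any knockoff method whose access to the class is through $K$ fits.

## 4 Near-optimal power from two fits per variable

We now leave the additive model. Let the law of $X$ be arbitrary but known. Let $W$ index finitely many conditional densities $f_w(y\mid x)$, each positive, and bounded in $x$ for every $y$.

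### 4.1 The algorithm

The tower property turns each model into a null model,
$$f_{w,j}(y\mid x_{-j})=\mathbb E[f_w(y\mid X)\mid X_{-j}=x_{-j}].$$
Define
$$\ell(w)=\prod_i f_w(Y_i\mid X_i),\qquad \ell_j(w)=\prod_i f_{w,j}(Y_i\mid X_{i,-j}),\qquad \rho_j(w)=\frac{\ell(w)}{\ell_j(w)}.$$

Consider making a very large number $G$ of randomized fits without column $j$, testing each fitted model on column $j$, and applying a Bonferroni correction. This is valid, but it costs $G$ fits. Algorithm 2 uses one fit on the full data to predict which of the $G$ fits would succeed, and then carries out only that one.

> **Algorithm 2: The two-fit test of $H_j$**
>
> **Input:** a target level $\alpha\in(0,1)$.
>
> 1. Set $G=\big\lceil\alpha\max_w\{\prod_i\sup_xf_w(Y_i\mid x)\}/\ell_j(w)\big\rceil$.
> 2. For each model $w$ and each *bucket* $g\in[G]$, draw an independent unit-rate Poisson process on $(0,\infty)$. Call its points *tickets*, and give them independent uniform marks in $[0,1]$. A ticket of $w$ *wins* if its mark is at most $\alpha\rho_j(w)/G$.
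> 3. Let $\tau(w)$ be the time of the first winning ticket of $w$ in any bucket. Fit $\hat w=A(\log\tau-\log\ell_j)$. Let $\hat g$ be the bucket holding that ticket of $\hat w$.
> 4. Let $\tau_g(w)$ and $u_g(w)$ be the time and mark of the first ticket of $w$ in bucket $g$, whether or not it wins. Fit $w'=A(\log\tau_{\hat g}-\log\ell_j)$.
> 5. Return $P_j=\min\{1,\ G\,u_{\hat g}(w')/\rho_j(w')\}$.

### 4.2 Type-I error control and power

Write $\mathbb P_\Pi$ for the law obtained by drawing $w\sim\Pi$ and then $N$ observations from model $w$.

**Theorem 3.** *In the setting of this section, the following hold for all $N$, $p$ and $j$.*

*(a) For every learner and every law satisfying $H_j$, whether or not it belongs to $W$, we have $\mathbb P(P_j\le u)\le u$ for all $u\in[0,1]$.*

*(b) Let the learner be $A_\Pi$, for any prior $\Pi$, and let $\varepsilon\in(0,1)$. Let $\phi$ be any level-$\varepsilon\alpha$ test of $H_j$ based on $N$ observations. The test may depend on $\Pi$ and on the law of $X$. Then*
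$$\mathbb P_\Pi(P_j\le\alpha)\ \ge\ \mathbb E_\Pi\phi-\varepsilon .$$

The comparison includes the CRT with any statistic and unlimited refitting. Testing all variables takes $2p$ fits. By Corollary 1(i), no procedure with $o(p)$ fits can have both guarantees for all $\alpha$.

## 5 Discussion

In the worst case over classes and levels, the number of fits needed to remove the cost of sample splitting is of order $p$. With far fewer fits, the even split of tPCM is optimal on our families, although it needs twice the oracle sample size.

These results have three limitations. First, the hard classes are random codes. The lower bounds rule out a general-purpose method, but they leave room for methods that exploit a particular learner or receive more from a fit than a member of the class. Second, the bound linear in $p$ needs $p\le\alpha^{-c}$. At the Bonferroni level we obtain only $p^c$, and the best exponent is open. Third, Algorithm 2 needs a known predictor law and exact minimization of randomly perturbed criteria. We have not shown that it is doubly robust, or that those minimizations are fast.

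## Appendix A: Additional related work

**Splitting and power.** Cox (1975) and Kim and Ramdas (2024) compute the loss from splitting for particular tests. Wang and Janson (2020) and Li and Fithian (2021) study the power lost by knockoffs in linear models. Semi-knockoffs (Reyero-Lobo et al., 2026) avoid a split by using further regressions for each variable.

**Black-box lower bounds.** Kim and Barber (2023) and Luo and Barber (2024) prove limits on testing the stability and the risk of an algorithm. Like them, we build a second algorithm that is hard to distinguish from the first. Here we need one for each variable, and the main step shows that a single fit exposes only a few of them.

**Tools.** The classes and their decoding analysis follow Shannon's random coding method. Lemma 2 is a counting version of the list orientations of Charikar and Pabbaraju (2023), which extend the one-inclusion graphs of Haussler et al. (1994). The ratio $\rho_j$ is the model-X e-value of Grünwald et al. (2024). Algorithm 2 combines it with Poisson races (Maddison et al., 2014; Li and Anantharam, 2021). Its buckets are inspired by hashing protocols that certify an upper bound on the size of a set (Fortnow, 1987; Aiello and Håstad, 1991).

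## Appendix B: Proofs

### B.1 Auxiliary lemmas

For a criterion $Q$, let $B(Q)$ be the set of words that precede every member of $C_0$ in the order induced by $Q$. If $C_0$ is empty, then $B(Q)=W$.

**Lemma 1.** *In either family of Section 3, let $Q_1,\dots,Q_K$ be the criteria submitted to $A_C$. With probability at least $1-1/L$, every $|B(Q_k)|$ is at most $KL/\kappa$.*

*Proof.* Condition on $\theta$, the data and the procedure's randomness, which are jointly independent of $C_0$. For each criterion in turn, reveal membership in $C_0$ along its order, stopping at the first member. The revealed information and $\theta$ determine the learner's answer, and hence the next criterion.

Each newly inspected word is a member with conditional probability $\kappa$. So each criterion reveals at most $1/\kappa$ new words in expectation, and $\mathbb E|\bigcup_kB(Q_k)|\le K/\kappa$. Markov's inequality completes the proof. ∎

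A *line in direction $j$* consists of all words with given coordinates outside $j$. Each word lies on $p$ lines.

**Lemma 2.** *Let $r,t$ be positive integers, and let $B\subseteq[M]^p$ satisfy $|B|<(r+1)^{t+1}$. Each line can be given a shortlist of at most $r$ of its words from $B$, so that every word of $B$ is omitted by at most $t$ of its lines.*

*Proof.* Let $B'\subseteq B$ be nonempty. Call a line *rich* if it contains more than $r$ words of $B'$. We claim that some word of $B'$ lies on at most $t$ rich lines. Otherwise, for $Z$ uniform on $B'$, the chain rule for Shannon entropy would give
$$\log|B'|=\sum_j\mathsf H(Z_j\mid Z_1,\dots,Z_{j-1})\ge\sum_j\mathsf H(Z_j\mid Z_{-j})\ge(t+1)\log(r+1),$$
contradicting the size of $B$.

Remove the words of $B$ one at a time, always choosing such a word from the set that remains. Let each line shortlist the last $r$ words removed from it, or all of them if there are fewer. A line omits a word only if it was rich when that word was removed. ∎

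**Lemma 3.** *Fix $p$, $M$ and $\theta$ in model (1). Let $\delta\to0$, with $N/n$ bounded and $|V_j|/n\to v_j$.*

*(a) For the criterion (2), jointly over $w\in W$,*
$$\frac12\sum_iY_i^2-Q(w)\ \xrightarrow{d}\ \sum_j\log\Lambda_{j,w_j}.$$
*Here $\Lambda_{j,0}=1$. For $a\in[M]$, the variables $\log\Lambda_{j,a}$ are independent and normal with variance $2v_jL$. Their mean is $v_jL$ if $a=\theta_j$ and $-v_jL$ otherwise. In particular, $\mathbb E\Lambda_{j,a}=1$ for $a\ne\theta_j$.*

*(b) Suppose $|H|/n\to\nu_1>0$ and $\theta_j\ne0$. On the event $\hat w_j=\theta_j$, we have $T_j=\sqrt{2\nu_1L}+Z+o_P(1)$ as $\delta\to0$, where $Z\sim N(0,1)$.*

*Proof.* Expanding the square, the left side in (a) equals
$$\sum_{j:\,w_j\ne0}\Big\{\delta\sum_{i\in V_j}e_i\varphi_{w_j}(X_{ij})+\delta^2|V_j|\big(\mathbf 1\{w_j=\theta_j\}-\tfrac12\big)\Big\}$$
plus finitely many cross terms. Each cross term is a constant times $\delta^2$ times a sum of at most $N$ independent signs, so it tends to zero in probability. Given the predictors, the sums $\delta\sum_{i\in V_j}e_i\varphi_a(X_{ij})$ are jointly normal. Their variances tend to $2v_jL$, and their covariances are cross terms of the same kind. This proves (a).

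For (b), fix a word $w$ with $w_j=\theta_j$. The residual products computed from $w$ are
$$R_{ij}=\delta+\{e_i+\delta d_w(X_{i,-j})\}\varphi_{\theta_j}(X_{ij}),\qquad |d_w|\le2p.$$
Their mean square tends to one. Their sum divided by $|H|^{1/2}$ is $\delta|H|^{1/2}+Z+O_P(\delta)$, where $Z=|H|^{-1/2}\sum_{i\in H}e_i\varphi_{\theta_j}(X_{ij})$. Since $Z$ does not depend on $w$ and $W$ is finite, the expansion also holds for $\hat w$. ∎

**Lemma 4.** *Let $\log\Lambda\sim N(vL,2vL)$, where $0\le b$ and $b+\varepsilon/2\le v\le3$. Then*
$$\mathbb E\min(1,M^b/\Lambda)\le M^{-\varepsilon^2/48},\qquad \mathbb E\log(1+M^b/\Lambda)\le\frac{12}\varepsilon M^{-\varepsilon^2/48}.$$

*Proof.* With $\lambda=\varepsilon/12$,
$$\mathbb E(M^b/\Lambda)^\lambda=M^{\lambda(b-v)+\lambda^2v}\le M^{-\varepsilon^2/48}.$$
Now use $\min(1,u)\le u^\lambda$ and $\log(1+u)\le u^\lambda/\lambda$. ∎

### B.2 Proof of results in Section 3

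#### Proof of Theorem 1(a)

We may assume $K\le p/t\le M^c$, since the bound is otherwise trivial. Set
$$x=\frac h{t+1},\qquad \eta=\frac\varepsilon5,\qquad r=\lceil M^{x+\eta}\rceil,\qquad J=\lceil M^{1-x-3\eta}\rceil .$$
Then $K\le M^\eta$. For $M$ large enough that $1\le L^2\le M^\eta$,
$$KL/\kappa=KL^{h+1}M^h\le M^{h+\eta(h+1)}\le M^{h+\eta(t+1)}<(r+1)^{t+1}. \tag{3}$$
For every $B$ of size less than $(r+1)^{t+1}$, fix shortlists as in Lemma 2. For larger sets, let all shortlists be empty.

**Step 1: An impostor learner.** Fix $j$. Let $D\subseteq[M]$ consist of $\theta_j$ and $J-1$ other symbols drawn uniformly without replacement. Put $\omega=(C_0,\theta_{-j},D)$. Given $\omega$, the symbol $\theta_j$ is uniform on $D$.

Define a learner $A^\omega$ as follows. On input $Q$, it computes $B(Q)$ and reads the shortlist of the line $\{w:w_{-j}=\theta_{-j}\}$. If this shortlist contains a word with $w_j\in D$, the learner returns the first such word. Otherwise it returns the first member of $C_0$, or a fixed word if $C_0$ is empty. This learner is determined by $\omega$.

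**Step 2: With the impostor, $H_j$ is rarely rejected.** Condition on $\omega$. Let $\mathbb P_0$ be the Gaussian regression model with mean $m_0(X)=\delta\sum_{k\ne j}\varphi_{\theta_k}(X_k)$. It satisfies $H_j$, so the procedure run with $A^\omega$ rejects $H_j$ with $\mathbb P_0$-probability at most $2/M$.

The actual law of the data given $\omega$ has density $\Gamma=J^{-1}\sum_{a\in D}\Gamma_a$ with respect to $\mathbb P_0$, where
$$\Gamma_a=\exp\Big\{\delta\sum_i\varphi_a(X_{ij})(Y_i-m_0(X_i))-I\Big\},\qquad I=\frac{N\delta^2}2\le(2-x-\varepsilon)L .$$
We bound $\Gamma$ under the actual law, conditionally also on $\theta_j$.

First, $\log\Gamma_{\theta_j}\sim N(I,2I)$. By Chebyshev's inequality, outside an event of probability $4/(\eta^2L)$,
$$\Gamma_{\theta_j}/J\le M^{2-x-\varepsilon+\eta}/M^{1-x-3\eta}=M^{1-\eta}.$$
Second, for $a\ne\theta_j$, integrating out the noise and then the predictors gives
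$$\mathbb E\Gamma_a=(\cosh\delta^2)^N\le e^{I\delta^2}\le M^{1/2}.$$
By Markov's inequality, the remaining terms of $\Gamma$ sum to at most $M^{1-\eta}$ outside an event of probability $M^{\eta-1/2}$.

Changing measure on $\{\Gamma\le2M^{1-\eta}\}$, we obtain
$$\mathbb P(\text{the run with }A^\omega\text{ rejects }H_j)\le4M^{-\eta}+\frac4{\eta^2L}+M^{\eta-1/2}=o(1). \tag{4}$$

**Step 3: The two runs usually agree.** Run the procedure with $A_C$ and with $A^\omega$, using the same data and randomness. Let $Q_1,\dots,Q_K$ be the criteria in the run with $A_C$. Let $F_k$ be the shortlist, for $B(Q_k)$, of the line through $\theta$ in direction $j$. Define two events:

- $\mathcal E_j$: for some $k$, the word $\theta$ lies in $B(Q_k)$ but not in $F_k$.
- $\mathcal E_j'$: some $F_k$ contains a word $w\ne\theta$ with $w_j\in D$.

Suppose neither occurs. If $\theta\in B(Q_k)$, both learners answer $Q_k$ with $\theta$. If $\theta\notin B(Q_k)$, both answer with the first member of $C_0$. By induction on $k$, the two runs coincide.

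Given $\theta$, the set $D$ is independent of $C_0$ and of the run with $A_C$. Hence
$$\mathbb P(\mathcal E_j')\le Kr\,\frac{J-1}{M-1}\le4M^{-\eta}. \tag{5}$$

**Step 4: Summing over variables.** The run with $A_C$ is the same for every $j$. On the event of Lemma 1, inequality (3) and Lemma 2 show that each $Q_k$ triggers $\mathcal E_j$ for at most $t$ values of $j$. So at most $Kt$ of the events $\mathcal E_j$ occur. Combining this with (4) and (5),
$$\sum_{j=1}^p\mathbb P(\text{the run with }A_C\text{ rejects }H_j)\le Kt+p\{1/L+4M^{-\eta}+o(1)\}.$$
Dividing by $p$ proves the claim. ∎

#### Proof of Theorem 1(b) and (c)

Fix a group $U$. Its fit differs from $\theta$ only if $Q(w)\le Q(\theta)$ for some $w\in C_0\setminus\{\theta\}$. Given $\theta$ and $C_0$, this is a closed condition on the vector in Lemma 3(a). By the portmanteau theorem, it suffices to bound its probability in the limit. There $v_j=\nu_2$ for $j\in U$, and $v_j=\nu_1+\nu_2$ otherwise.

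Condition on $\theta$ and on the variables $\Lambda_j:=\Lambda_{j,\theta_j}$. Suppose $w$ differs from $\theta$ exactly on the set $\Delta$. Markov's inequality gives
$$\mathbb P\Big(\prod_{j\in\Delta}\Lambda_{j,w_j}\ge\prod_{j\in\Delta}\Lambda_j\Big)\le\prod_{j\in\Delta}\Lambda_j^{-1}.$$
There are at most $M^{|\Delta|}$ such words, and each lies in $C_0$ with probability $\kappa$. Summing over $\Delta$, the conditional probability of error is at most
$$\kappa\prod_{j=1}^p(1+M/\Lambda_j). \tag{6}$$

Put $b_j=1-h/t$ for $j\in U$ and $b_j=1$ otherwise, so that $v_j\ge b_j+\varepsilon/2$. Since $1+M/\Lambda_j\le M^{1-b_j}(1+M^{b_j}/\Lambda_j)$ and $|U|\le t$,
$$\sum_j\log(1+M/\Lambda_j)\le hL+\sum_j\log(1+M^{b_j}/\Lambda_j).$$
By Lemma 4, the last sum has mean at most $(12/\varepsilon)hM^{c-\varepsilon^2/48}=h\cdot o(1)$. It is therefore at most $h$ with probability $1-o(1)$.

If instead $t=h$ and $\nu_2=0$, then $\Lambda_j=1$ for $j\in U$. These coordinates contribute at most $h\log(1+M)\le h(L+1)$, and the others are bounded as before.

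In either case, with probability $1-o(1)$, the quantity (6) is at most
$$\kappa e^{h(L+2)}=(e^2/L)^h=o(1).$$
So $\hat w=\theta$ with limiting probability at least $1-o(1)$. The same argument with $U=\emptyset$ proves (c).

Finally, $P_j\le\alpha$ exactly when $T_j\ge\sqrt{2L}$. Since $\nu_1\ge1+\varepsilon/2$, Lemma 3(b) shows that each covered hypothesis is rejected with limiting probability at least $1-o(1)$. This proves (b). ∎

#### Proof of Theorem 2(a)

We may assume $K\le s$. Define the payoff
$$\Psi=\frac{|\hat S\cap S|}s-\frac{|\hat S\setminus S|}{\max(1,|\hat S|)},$$
so that $\mathbb E\Psi=\mathrm{Power}-\mathrm{FDR}$.

**Step 1: Passing to the limit.** The learner $A_C$ uses only the order induced by a criterion. Given the data and its own randomness, a procedure therefore follows one of finitely many decision trees. Such a tree has depth at most $K$, orders of $W$ at its nodes, and selected sets at its leaves.

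Let $\psi_T(w)$ be the payoff of tree $T$ when $\theta=w$, averaged over $C_0$. The optimal expected payoff is
$$\mathbb E\max_T\sum_w\mathbb P(\theta=w\mid\text{data})\,\psi_T(w).$$
The integrand is a bounded continuous function of the vector of log-likelihood ratios. By Lemma 3(a), with every $v_j=\nu$, the optimum converges to the optimum in the experiment that observes $(\Lambda_{j,a})$.

In that experiment, the likelihood of $w$ is proportional to $\prod_j\Lambda_{j,w_j}$. The coordinates of $\theta$ are therefore independent given the data. We work in this experiment from now on. The proof of Lemma 1 applies to it unchanged.

**Step 2: The data identify few signals.** Let $\bar\Lambda_j=M^{-1}\sum_{a\in[M]}\Lambda_{j,a}$. Call $j$ *prominent* if $\bar\Lambda_j>p^{1-\varepsilon/2}$.

For $j\in S$, the variable $\log\Lambda_{j,\theta_j}$ has mean at most $(2-\varepsilon)L$ and variance at most $4L$. The remaining terms of $\bar\Lambda_j$ have total mean at most one. By the inequalities of Chebyshev and Markov, $j$ is prominent with probability $o(1)$. So the expected number of prominent signals is $o(s)$.

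If $j$ is not prominent, then for large $p$,
$$\mathbb P(j\in S\mid\text{data})\le\frac s{p-s}\,p^{1-\varepsilon/2}\le p^{-\varepsilon/3}.$$
Consider a set of at most $p^{\varepsilon/6}$ variables, chosen from the data alone. By posterior independence and a union bound, it contains $k$ or more non-prominent signals with probability at most $p^{-\varepsilon k/6}$.

**Step 3: The fits add few possible outputs.** The answer to $Q$ lies among the first $|B(Q)|+1$ words in its order. On the event of Lemma 1, its position is at most $KL^2p+1\le p^2$, for large $p$. These positions determine the path through the tree. Thus $\hat S$ belongs to a collection of at most $p^{2K}$ sets determined by the data.

Take $k=\lceil12(K+1)/\varepsilon\rceil$ and apply Step 2 to each set in this collection of size at most $p^{\varepsilon/6}$. Outside an event of probability at most $1/L+p^{-2}$, one of the following holds:

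- $|\hat S|\le p^{\varepsilon/6}$, and $\hat S$ contains at most $k-1$ non-prominent signals. Then $s\Psi$ is at most $k-1$ plus the number of prominent signals.
- $|\hat S|>p^{\varepsilon/6}$. Then $\Psi\le\big||S|/s-1\big|+|S|p^{-\varepsilon/6}$. This bound has mean at most $s^{-1/2}+p^{c-\varepsilon/6}=o(1)$.

On the exceptional event, use $\Psi\le1+\big||S|/s-1\big|$. Altogether, $\mathbb E\Psi\le(k-1)/s+o(1)$, as required. ∎

#### Proof of Theorem 2(b)

Error control follows from the validity of the $P_j$ and the union bound.

For power, condition on $j\in S$ and consider the fit for the group containing $j$. If $\hat w_S\ne\theta_S$, then some $w\in C_0$ with $w_S\ne\theta_S$ satisfies
$$Q(w)\le\min\{Q(w'):w'_S=\theta_S\}.$$
This is a closed condition, so we may again bound its probability in the limit of Lemma 3(a).

With one group, every $v_k$ equals $1+\varepsilon/2$. With singleton groups the same holds, except that $v_j=0$. Consider a signal $k$ with $v_k>0$. By Markov's inequality and Lemma 4, the probability that $\theta_k$ is not the unique maximizer of $a\mapsto\Lambda_{k,a}$ is at most
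$$\mathbb E\min(1,M/\Lambda_{k,\theta_k})\le M^{-\varepsilon^2/48}.$$
Summing over signals gives at most $(s+1)M^{-\varepsilon^2/48}=o(1)$. Null coordinates have unique maximizers almost surely.

With probability $1-o(1)$, therefore, some word agreeing with $\theta$ on $S$ maximizes $\sum_k\log\Lambda_{k,w_k}$ over all of $W$. With one group, it is the only maximizer. With singleton groups there are $M$ others, obtained by changing coordinate $j$, and $C_0$ contains one of them with probability at most $M\kappa=1/L$.

Hence $\hat w_j=\theta_j$ with limiting probability at least $1-o(1)$. The rejection threshold for $T_j$ is $\sqrt{2L+2\log(1/q)}$, so Lemma 3(b) completes the proof. ∎

### B.3 Proof of results in Section 4

#### Proof of Theorem 3

Generate tickets for all $g\ge1$ independently of the data. The number $G$ does not depend on column $j$, and $0<\alpha\rho_j(w)/G\le1$ for every $w$.

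**Part (a).** Condition on the responses, the columns other than $j$, and all ticket times. This fixes $G$ and the models
$$w_g=A(\log\tau_g-\log\ell_j),\qquad g\in[G].$$
Under $H_j$, the $X_{ij}$ are conditionally independent, with the laws of $X_j$ given $X_{-j}=X_{i,-j}$. So each $\rho_j(w_g)$ has conditional mean one. The marks remain uniform and independent of the data.

Whichever bucket is chosen, $w'=w_{\hat g}$. Therefore, for $u<1$ and under this conditioning,
$$\mathbb P(P_j\le u)\le\sum_{g=1}^G\mathbb P\Big(u_g(w_g)\le\frac{u\rho_j(w_g)}G\Big)\le\sum_{g=1}^G\frac uG=u .$$

**Part (b).** Condition on the data, and put
$$Z_1=\sum_w\Pi(w)\ell(w),\qquad Z_0=\sum_w\Pi(w)\ell_j(w).$$
Models with $\Pi(w)=0$ are never returned, so we ignore them. Give a ticket of $w$ at time $\tau$ the *score* $\tau/\{\Pi(w)\ell_j(w)\}$. The first fit returns the owner of the lowest-scoring winning ticket, and $\hat g$ is that ticket's bucket. The second fit returns the owner of the lowest-scoring ticket in bucket $\hat g$.

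By Poisson thinning and superposition, the winning scores form a Poisson process of rate
$$\sum_w\sum_{g=1}^G\Pi(w)\ell_j(w)\,\frac{\alpha\rho_j(w)}G=\alpha Z_1 .$$
The losing scores in each bucket form a Poisson process of rate at most $Z_0$. They are independent of all winning tickets, and hence of $\hat g$. So the lowest winning score is below every losing score in bucket $\hat g$ with probability at least $\alpha Z_1/(\alpha Z_1+Z_0)$.

On that event, the winning ticket has the lowest score in its bucket. It is then the first ticket of $\hat w$ in that bucket, the second fit returns $\hat w$, and $P_j\le\alpha$. Writing $\psi=\mathbb P(P_j\le\alpha\mid\text{data})$, we have shown that
$$1-\psi\le\frac{Z_0}{\alpha Z_1}.$$

Let $\mathbb P_0$ be the $\Pi$-mixture of the $N$-sample laws with conditional densities $f_{w,j}$ and the given law of $X$. Each component satisfies $H_j$, so $\mathbb E_0\phi\le\varepsilon\alpha$. Also, $d\mathbb P_\Pi/d\mathbb P_0=Z_1/Z_0$. Since $0\le\phi\le1$,
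$$\mathbb E_\Pi\phi-\mathbb E_\Pi\psi\le\mathbb E_\Pi[\phi(1-\psi)]\le\frac1\alpha\,\mathbb E_\Pi\Big[\phi\,\frac{Z_0}{Z_1}\Big]=\frac{\mathbb E_0\phi}\alpha\le\varepsilon. \qquad ∎$$
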